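\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheoremstyle{bfnote}{}{}{\itshape}{}{\bfseries}{.}{ }%
{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{bfnote}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nodes}{\mathcal{N}}
\newcommand{\Edges}{\mathcal{E}}
\newcommand{\Techs}{\mathcal{T}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\Lbar}{\overline{L}}
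\newcommand{\qbar}{\overline{q}}
\newcommand{\mubar}{\overline{\mu}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Elementary Proof of Dispatch Uniqueness in Electricity Markets with Pollution Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brotcorne, Guillot, Jofr\'e and Vera that, in the absence of ties, an electrical network with quadratic losses and an emissions limit has a unique optimal dispatch. The proof only perturbs and averages solutions. It needs no multipliers or constraint qualification, and it treats active and inactive limits together. We also show that the companion theorem on uniqueness of multipliers is false as stated, and prove that its conclusion holds outside a null set of demands and limits.
\end{abstract}

\section{Introduction}

In an auction-based electricity market, producers submit bids and an Independent System Operator (ISO) selects the cheapest way of meeting demand. A producer's profit depends on that selection and on the prices that come with it. If the ISO has several optimal responses, the bids do not determine the payoffs. Uniqueness of the response is therefore one of the first things to settle in a model of strategic bidding.

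Markets with quadratic transmission losses are studied in \cite{EJ,ACoM,ACeM}, and with piecewise linear costs in \cite{HJ}. Brotcorne, Guillot, Jofr\'e and Vera \cite{BGJV} allow several technologies at each node and couple the nodes through a limit on total emissions. Their Theorem~3.5 gives conditions on the bids under which the dispatch is unique. Their proof, the only one we know of, starts from the KKT conditions and a flow bound from \cite{ACeM}. It deduces that prices are positive and hence that the balance constraints are active, leaving the case where the flow bound is attained to a modification of Lemma~3.1 of \cite{ACoM}. After fixing the flows, it applies Mangasarian's criterion \cite{Man} to an auxiliary linear program twice: once for an inactive emissions limit and once, with a new set of multipliers, for an active one.

Our contributions are as follows. First, we prove that theorem in full, in four short steps that invoke no outside result. We obtain activity of the balance constraints by adding them up over the oversupplied nodes. We then observe that two substitutions between technologies can be combined so that their effects on emissions cancel. This makes the emissions limit irrelevant, and it replaces the linear program, the uniqueness criterion and both case analyses. Next, we turn to Theorem~3.7 of \cite{BGJV}, which asserts uniqueness of the multipliers. That statement admits a two-node counterexample, so it cannot be proved as it stands. We prove a corrected version instead.

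Several ingredients are borrowed. Activity of the balance constraints in a related model is Lemma~3.1 of \cite{ACoM}. We know that lemma only through \cite{BGJV}, and we claim no priority for the idea of cutting back surplus flow and production. The midpoint argument for flows is the one in Proposition~3.2 of \cite{BGJV}, and is familiar from optimal power flow (see \cite{GLTL}). Our Proposition~\ref{prop:pair} appears, for an active limit, as Proposition~3.9 of \cite{BGJV}, where it comes after the uniqueness theorems and is derived from the KKT conditions. We prove it directly and deduce uniqueness from it. It is analogous to the classical description of fractional solutions of the multiple-choice knapsack problem \cite{SZ}. Finally, generic uniqueness of multipliers is a known phenomenon, both in nonlinear programming \cite{SR} and in AC power flow \cite{HBHD}.

Section~\ref{sect:model} sets out the model and the hypotheses. Section~\ref{sect:primal} contains the whole proof of the main theorem. Multipliers are treated in Section~\ref{sect:dual}, and Section~\ref{sect:conclusion} concludes.

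\section{Electrical market model}\label{sect:model}

We use the model of \cite{BGJV}. The network is a finite directed graph $(\Nodes,\Edges)$, and $K_n$ is the set of lines incident to node $n$. A line $e=(m,n)$ joins two distinct nodes and has resistance $r_e$ and flow $f_e\in\R$. We put $\sgn(m,e)=-1$ and $\sgn(n,e)=1$. The line \emph{carries power} from $m$ to $n$ if $f_e>0$, and from $n$ to $m$ if $f_e<0$.

Each node $n$ has a demand $d_n$ and one \emph{unit} $(n,\tau)$ for each technology $\tau$ in a finite set $\Techs$. This unit has production $q_{n,\tau}$, capacity $\qbar_{n,\tau}$, pollution factor $z_{n,\tau}$ and net cost $c_{n,\tau}=\alpha_{n,\tau}+\Lambda_\tau z_{n,\tau}$, where $\alpha_{n,\tau}>0$ is the bid and $\Lambda_\tau\ge0$ is a pollution cost. The \emph{surplus} at $n$ is the concave function
\[
 s_n(\bq,\bff)=\sum_{\tau\in\Techs}q_{n,\tau}-d_n
 +\sum_{e\in K_n}\Bigl(\sgn(n,e)f_e-\frac{r_e}{2}f_e^2\Bigr).
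\]
Given an emissions limit $\Lbar$, the ISO solves the convex problem
\begin{subequations}\label{eq:ISO}
\begin{align}
 \min_{\bq,\bff}\quad & \bc\cdot\bq \\
 \text{s.t.}\quad & s_n(\bq,\bff)\ge0, && \forall n, \label{eq:balance}\\
 & \bz\cdot\bq\le\Lbar, \label{eq:pollution}\\
 & 0\le q_{n,\tau}\le\qbar_{n,\tau}, && \forall n,\tau. \label{eq:capacity}
\end{align}
\end{subequations}
By a \emph{solution} we mean an optimal pair $(\bq,\bff)$. A unit is \emph{free} at $\bq$ if $0<q_{n,\tau}<\qbar_{n,\tau}$.

As in \cite{BGJV}, the data satisfy
\[
 c_{n,\tau}>0,\qquad r_e>0,\qquad z_{n,\tau}\ge0,\qquad d_n\ge0,
\]
and the pollution factors at any one node are distinct. (Nonnegativity of demands and pollution data is tacit in \cite{BGJV}, where it is used in the proof of Proposition~3.1.)

To state the conditions on the bids, let $\mathbf{1}_{n,\tau}$ be the coordinate vector of the unit $(n,\tau)$. For $\sigma\ne\tau$, define the \emph{exchange} between $(n,\sigma)$ and $(n,\tau)$, and its cost, by
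\begin{equation}\label{eq:exchange}
 \bu=\frac{\mathbf{1}_{n,\sigma}-\mathbf{1}_{n,\tau}}{z_{n,\tau}-z_{n,\sigma}},
 \qquad
 \rho_n(\sigma,\tau)=\bc\cdot\bu=\frac{c_{n,\sigma}-c_{n,\tau}}{z_{n,\tau}-z_{n,\sigma}}.
\end{equation}
Adding an exchange to $\bq$ changes no surplus and lowers emissions by exactly~$1$. The conditions, imposed wherever the expressions are defined, are
\begin{align}
 \rho_n(\sigma,\tau)&\ne0, \tag{H1}\label{H1}\\
 \rho_n(\sigma,\tau)&\ne\rho_n(\sigma,\tau') &&\text{if }\tau\ne\tau', \tag{H2}\label{H2}\\
 \rho_n(\sigma,\tau)&\ne\rho_m(\sigma',\tau') &&\text{if }n\ne m. \tag{H3}\label{H3}
\end{align}

These are the hypotheses of Theorem~3.5 of \cite{BGJV}. Its first condition is $r_e>0$. Its second, that net costs at a node are distinct, is \eqref{H1}. Its third says that the line $c=a-bz$ through the points $(z_{n,\sigma},c_{n,\sigma})$ and $(z_{n,\tau},c_{n,\tau})$ contains no third point $(z_{n,\tau'},c_{n,\tau'})$. That line has $b=\rho_n(\sigma,\tau)$, so this is \eqref{H2}. Its fourth is \eqref{H3}, which we require only for distinct nodes.

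\section{Uniqueness of ISO dispatch}\label{sect:primal}

Three propositions lead to Theorem~\ref{thm:primal}. The first says that no energy is discarded at any node.

\begin{proposition}[Kirchhoff's law]\label{prop:kirchhoff}
Every solution of \eqref{eq:ISO} satisfies $s_n=0$ for all $n$.
\end{proposition}

\begin{proof}
Choose a solution for which $S=\{n:s_n>0\}$ has as many elements as possible. It suffices to show that $S$ is empty.

No node of $S$ produces, since a small cut in its production would be feasible and cheaper. No line $e$ carries power from a node $m\notin S$ to a node $n\in S$. Indeed, such a line contributes $-|f_e|-r_ef_e^2/2$ to $s_m$, so a small decrease of $|f_e|$ would make $s_m$ positive and keep $s_n$ positive, giving a solution with a larger $S$.

Now add up $s_n$ over $n\in S$. The linear terms of the lines with both ends in $S$ cancel, and every other term is nonpositive. Hence $\sum_{n\in S}s_n\le0$, and $S$ is empty.
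\end{proof}

\begin{proposition}[Flow uniqueness]\label{prop:flow}
Any two solutions $(\bq,\bff)$ and $(\bq',\bff')$ of \eqref{eq:ISO} have the same flows and the same total production at each node.
\end{proposition}

\begin{proof}
By convexity their midpoint is a solution. Applying Proposition~\ref{prop:kirchhoff} to all three solutions gives, for every $n$,
\[
 0=s_n\Bigl(\frac{\bq+\bq'}2,\frac{\bff+\bff'}2\Bigr)
 -\frac{s_n(\bq,\bff)+s_n(\bq',\bff')}2
 =\sum_{e\in K_n}\frac{r_e}{8}(f_e-f_e')^2 .
\]
Thus $\bff=\bff'$, and then $s_n(\bq,\bff)=s_n(\bq',\bff)$ reads $\sum_\tau q_{n,\tau}=\sum_\tau q'_{n,\tau}$.
\end{proof}

It remains to see how each node's total is divided among its technologies.

\begin{proposition}[Activation of production bounds]\label{prop:pair}
Assume \eqref{H2} and \eqref{H3}. At any solution of \eqref{eq:ISO}, no node has three free units, and at most one node has two.
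\end{proposition}

\begin{proof}
If a solution $(\bq,\bff)$ violates the first or the second claim, then \eqref{H2} or \eqref{H3}, respectively, gives two exchanges $\bu,\bv$ between free units with $\bc\cdot\bu\ne\bc\cdot\bv$. The two points $(\bq\pm\varepsilon(\bu-\bv),\bff)$ have the same surpluses and emissions as $(\bq,\bff)$, so they are feasible for small $\varepsilon>0$. One of them is cheaper than $(\bq,\bff)$, a contradiction.
\end{proof}

\begin{theorem}[ISO primal uniqueness]\label{thm:primal}
Under \eqref{H1}--\eqref{H3}, any two solutions of \eqref{eq:ISO} coincide.
\end{theorem}

\begin{proof}
Let $(\bq,\bff)$ and $(\bq',\bff')$ be solutions. By Proposition~\ref{prop:flow}, $\bff=\bff'$ and $\bx=\bq-\bq'$ sums to zero at each node. So a node where $\bx$ has one nonzero entry has at least two. Every unit where $\bx$ is nonzero is free at the midpoint solution. If $\bx\ne0$, Proposition~\ref{prop:pair} therefore shows that $\bx$ has exactly two nonzero entries, at the same node, and so $\bx$ is a nonzero multiple of an exchange. Then $\bc\cdot\bx\ne0$ by \eqref{H1}, although both solutions have the same cost. Hence $\bx=0$.
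\end{proof}

\begin{remark}[Assumptions not used]
The standing assumptions of \cite{BGJV} also include Slater's condition (some point satisfies \eqref{eq:balance}--\eqref{eq:capacity} strictly), a connected network, a nonzero demand, and the competitiveness condition $d_n<\sum_{e\in K_n}1/(2r_e)$. None of them was needed. Moreover, flows were only shrunk or averaged, so the proof is unchanged if each $f_e$ is confined to an interval containing $0$.
\end{remark}

\section{Uniqueness of ISO multipliers}\label{sect:dual}

In this section we assume, as in \cite{BGJV}, that Slater's condition holds, the network is connected and $\bd\ne0$. A solution exists, because the sum of the constraints \eqref{eq:balance} bounds the flows and so the feasible set is compact. The \emph{multipliers} at a solution $(\bq,\bff)$ are nonnegative numbers $\lambda_n$ (the nodal prices) for \eqref{eq:balance}, $\zeta$ for \eqref{eq:pollution}, and $\mu_{n,\tau},\mubar_{n,\tau}$ for the lower and upper bounds in \eqref{eq:capacity}. They vanish on inactive constraints and satisfy
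\begin{subequations}
\begin{align}
 c_{n,\tau}+\zeta z_{n,\tau}-\lambda_n&=\mu_{n,\tau}-\mubar_{n,\tau}, &&\forall n,\tau, \label{eq:kkt-unit}\\
 \lambda_m(1+r_ef_e)&=\lambda_n(1-r_ef_e), &&\forall e=(m,n). \label{eq:kkt-line}
\end{align}
\end{subequations}
By the Kuhn--Tucker theorem for convex programs under Slater's condition, the set of multiplier vectors is nonempty and is the same at every solution (see Section~28 of \cite{Roc}).

Theorem~3.7 of \cite{BGJV} claims that this set is a single point for every bid profile, provided that
\begin{equation}\label{eq:subset}
 \Lbar\ne\sum_{(n,\tau)\in U}z_{n,\tau}\qbar_{n,\tau}
 \qquad\text{for all }U\subseteq\Nodes\times\Techs.
\end{equation}
The last step of its proof treats a weighted sum of the terms $\lambda_m\lambda_n/(\lambda_m+\lambda_n)$ as strictly concave. This sum is linear along rays from the origin, and the claim does fail.

\begin{example}\label{ex:dual}
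Take two nodes joined by a line of resistance $1/10$. Each has demand $1$ and two units of capacity $1$, with pollution factors $(2,1)$. Let $\Lambda_\tau=0$ and $\Lbar=7$. Let the bids equal the true costs, which are $(1,2)$ at the first node and $(1,3)$ at the second.

Zero flow and $q_{n,\tau}=3/4$ give a Slater point, and the competitiveness condition reads $1<5$. Condition \eqref{eq:subset} holds because its sums are at most $6$. The exchanges at the two nodes cost $1$ and $2$, so \eqref{H1}--\eqref{H3} hold too.

Consider the feasible point with zero flow and $(q_{n,1},q_{n,2})=(1,0)$ at both nodes. For every $t\in[1,2]$, the values
\[
 \lambda_1=\lambda_2=t,\qquad \mubar_{n,1}=t-1,\qquad \mu_{n,2}=c_{n,2}-t,\qquad
 \zeta=\mu_{n,1}=\mubar_{n,2}=0
\]
satisfy all the conditions above. This point is thus the unique solution, and it has a segment of multipliers. Each producer's profit is $t-1$, which the bids do not determine.
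\end{example}

In the example, demand exactly exhausts the cheap units. We show that only such coincidences in the data need to be excluded. For each face $F$ of the box \eqref{eq:capacity}, including its vertices and the box itself, let
\[
 D_F=\{(\bd,\Lbar)\in\R^{\Nodes}\times\R:
 \text{some $(\bq,\bff)$ with $\bq\in F$ satisfies \eqref{eq:balance} and \eqref{eq:pollution}}\}.
\]
The constraints are jointly convex in $(\bq,\bff,\bd,\Lbar)$, so $D_F$ is convex and its boundary has Lebesgue measure zero. The finite union $\Sigma=\bigcup_F\partial D_F$ is therefore a closed null set. It does not depend on the bids.

\begin{theorem}[Uniqueness of multipliers, corrected]\label{thm:dual}
For every bid profile:
\begin{enumerate}
\item If \eqref{eq:subset} holds, two multiplier vectors with the same price at some node coincide.
\item If $(\bd,\Lbar)\notin\Sigma$, the multiplier vector is unique.
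\end{enumerate}
\end{theorem}

\begin{proof}
Fix a solution $(\bq,\bff)$. We first show that prices are positive. Given a multiplier vector, let $Z=\{n:\lambda_n=0\}$. For $n\in Z$, \eqref{eq:kkt-unit} gives $\mu_{n,\tau}>0$, so $n$ produces nothing. By \eqref{eq:kkt-line}, a line with exactly one end in $Z$ carries power $1/r_e$ out of $Z$. If $Z$ is nonempty, then either such a line exists or $Z$ is the whole network, whose total demand is positive. In both cases $\sum_{n\in Z}s_n<0$, contradicting \eqref{eq:balance}. So $Z$ is empty.

By \eqref{eq:kkt-line}, the numbers $1\pm r_ef_e$ then have the same sign, so both are positive and $f_e$ fixes the ratio of the prices at the ends of $e$. As the network is connected, any two price vectors are proportional. Take two multiplier vectors, labelled so that $\eta=\zeta'-\zeta\ge0$, and write $\blam'-\blam=\theta\blam$. Subtracting their equations \eqref{eq:kkt-unit} gives
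\begin{equation}\label{eq:free}
 \theta\lambda_n=\eta z_{n,\tau}\qquad\text{for every free unit }(n,\tau).
\end{equation}
It suffices to prove $\theta=\eta=0$. Indeed, \eqref{eq:kkt-unit} then fixes $\mu_{n,\tau}-\mubar_{n,\tau}$, and at most one of these two numbers is nonzero because Slater's condition forces $\qbar_{n,\tau}>0$.

In part 1 we have $\theta=0$. If $\eta>0$, the emissions limit is active, and by \eqref{eq:free} no free unit pollutes. The set $U$ of units at full capacity then violates \eqref{eq:subset}.

In part 2, let $F$ be the face obtained by holding the units that are not free at their values in $\bq$. The point $(\bd,\Lbar)$ lies in $D_F$ and not on its boundary, so it stays in $D_F$ when all demands are raised slightly and the limit is lowered slightly. Hence some $(\bq^\circ,\bff^\circ)$ with $\bq^\circ\in F$ satisfies \eqref{eq:balance} and \eqref{eq:pollution} strictly. If no unit were free, then $\bq^\circ=\bq$ and this point would be a solution, contrary to Proposition~\ref{prop:kirchhoff}. So some unit is free, and \eqref{eq:free} gives $\theta\ge0$. The function
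\[
 \Phi(\tilde{\bq},\tilde{\bff})=\theta\sum_n\lambda_ns_n(\tilde{\bq},\tilde{\bff})
 +\eta\,(\Lbar-\bz\cdot\tilde{\bq})
\]
is therefore concave. It vanishes at $(\bq,\bff)$, since all surpluses are zero there and the limit is active if $\eta>0$. Its partial derivatives at that point with respect to the flows and the free units vanish, by \eqref{eq:kkt-line} and \eqref{eq:free}. Concavity gives $\Phi\le0$ on $F\times\R^{\Edges}$. At $(\bq^\circ,\bff^\circ)$ the coefficients of $\theta$ and $\eta$ are both positive, so $\theta=\eta=0$.
\end{proof}

\section{Conclusions and Future Work}\label{sect:conclusion}

Uniqueness of the dispatch follows from three direct observations: an optimal dispatch has no surplus, averaging different flows would create one, and two exchanges of different costs between free units would allow a saving at constant emissions. Prices are more delicate, since the flows determine them only up to a common factor. Condition \eqref{eq:subset} does not fix that factor. Excluding a closed null set of demands and limits does, for all bids at once.

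For the exceptional data, the bidding game of \cite{BGJV} may need a rule for selecting prices in addition to a rule for breaking ties in production. How the equilibria depend on that rule is a natural question for further study.

\end{document}
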